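# THE CRITICAL TOLERANCE OF LOG-DETERMINANT ACYCLICITY CONSTRAINTS IN LIKELIHOOD-BASED MIXED GRAPH LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to causal discovery under latent confounding fits non-linear mechanisms and a free noise covariance by Gaussian likelihood. It enforces acyclicity through a log-determinant barrier with parameter $s$. The likelihood omits a Jacobian term that vanishes for acyclic graphs, but the optimization also ranges over cyclic ones. We determine how accurately the constraint must hold for this omission to be safe. Consider $d$ variables with a smooth positive density, finite second moments and finite Fisher information, and nonparametric mechanisms without self-loops. We show that the population barrier problems are bounded below if $s<1/(d-1)$ and unbounded if $s>1/(d-1)$. For fixed $s$ and $d\to\infty$, the constraint violation at which the objective becomes unbounded is $(1+o(1))(1+s)^{-d}$. Both unboundedness statements also hold for every finite sample. For Gaussian data and a violation of $x^2(1+s)^{-d}$ with $0<x<1$, the worst-case spurious decrease of the unregularized loss converges to $-2\log(1-x)$, and it is attained with identity noise covariance. The main tool is an asymptotically sharp inequality between the determinants associated with a nonnegative matrix and with its entrywise powers.

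## 1 INTRODUCTION

Differentiable causal discovery replaces a search over graphs by a continuous problem with an equality constraint that encodes acyclicity (Zheng et al., 2018). Bhattacharya et al. (2021) extended this approach to acyclic directed mixed graphs (ADMGs), whose bidirected edges represent latent confounding. Anonymous (2027) proposes a nonparametric version, GLL-ADMG. It combines a Gaussian likelihood with free noise covariance, the derivative-based edge weights of Waxman et al. (2024), and the log-determinant constraint and central path method of Bello et al. (2022).

Such methods meet the constraint only approximately. In general, exact feasibility requires the penalty weight to diverge (Wei et al., 2020; Ng et al., 2022), and long cycles with small weights can be numerically invisible (Nazaret et al., 2024). For linear models, Ng et al. (2020) keep the Jacobian term in the likelihood and explain that omitting it favors cycles. For nonnegative weights, the entrywise square in the constraint can be dropped (Mateos et al., 2026). Drton et al. (2019) determine the sample size at which the exact likelihood of a linear mixed graph model becomes bounded. To our knowledge, no earlier work determines how large the omitted Jacobian term can be at a given value of the constraint. A single cycle suggests that it is small, since for $s=1$ a cycle whose weights multiply to $y$ costs $-\log(1-y^2)$, whatever its length. We show that many overlapping cycles behave very differently. With a free noise covariance, they can send the loss to $-\infty$.

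**Contributions.** We find the limits of the optimization framework of Anonymous (2027). Our boundedness results concern the population objective of a regular distribution (Definition 2.1), with mechanisms that have no self-loops. Our unboundedness results also cover every finite sample.

- We characterize when the central path subproblems are bounded below. The threshold is $s=1/(d-1)$. At the value $s=1$ used in GLL-ADMG, no subproblem has a minimizer once $d\geq3$.
- We identify the critical tolerance for the constraint. It does not depend on the distribution or on the regularization parameters, and it equals $(1+o(1))(1+s)^{-d}$ for fixed $s$.
- For Gaussian data, we compute the limiting worst-case error of the unregularized loss below this tolerance. The error persists when the noise covariance is bounded away from singularity.
- We prove these results for every entrywise power $q>1$ in place of the square. For fixed $s$, the critical tolerance is exponentially small for each such power.

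**Outline.** Section 2 describes the learning problem. Section 3 treats the central path subproblems. Section 4 presents the determinant inequality and derives the critical tolerance. Appendix A contains a further example, and Appendix B contains the proofs.

## 2 BACKGROUND

### 2.1 LOG-DETERMINANT CONSTRAINTS

Let $d\ge2$, let $\mathcal W_d$ be the set of nonnegative $d\times d$ matrices with zero diagonal, and let $K=\mathbf 1\mathbf 1^\top-I$. We view a nonnegative matrix $A$ as a weighted directed graph and write $\rho(A)$ for its spectral radius. The weight $A(\pi)$ of a walk $\pi$ is the product of its edge weights. Paths and cycles have no repeated nodes, and closed walks have positive length. Define

$$g(A):=\sum_{k\ge1}\frac{\operatorname{tr}(A^k)}{k}=\begin{cases}-\log\det(I-A)&\text{if }\rho(A)<1,\\ +\infty&\text{otherwise.}\end{cases}\tag{1}$$

The series is a weighted sum over closed walks. Hence $g$ is nondecreasing in every entry, and $g(A)\ge\sum_C A(C)$, where $C$ ranges over all cycles.

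Fix $q>1$ and $s>0$, let $W^{\circ q}$ denote the entrywise power, and set

$$h(W):=g(W^{\circ q}/s),\qquad a:=s^{1/(q-1)},\qquad \epsilon_d:=(1+a)^{-(q-1)d}.$$

Then $h(W)=0$ exactly when $W$ is acyclic. The constraint of Bello et al. (2022) and Anonymous (2027) is the case $q=2$, in which $a=s$ and $\epsilon_d=(1+s)^{-d}$.

### 2.2 THE LEARNING PROBLEM

Let $\mathbf X\sim P$, where $P$ is a distribution on $\mathbb R^d$. We assume throughout that $P$ has finite second moments, which includes the empirical distribution of any sample. The parameters are a positive definite matrix $\Sigma$ and a $C^2$ map $f:\mathbb R^d\to\mathbb R^d$ such that $f_j$ does not depend on $x_j$. We require $f$ and its first derivatives to lie in $L^2(P)$, and its second derivatives in $L^1(P)$. The edge weights and the loss are

$$W(f)_{kj}=\|\partial_kf_j\|_{L^2(P)},\qquad \mathcal L(f,\Sigma)=\mathbb E[\mathbf r^\top\Sigma^{-1}\mathbf r]+\log\det\Sigma,\qquad \mathbf r=\mathbf X-f(\mathbf X).$$

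GLL-ADMG minimizes $F=\mathcal L+\Omega$, where

$$\Omega(f,\Sigma)=\lambda_1\sum_{k,j}\|\partial_kf_j\|_{L^1(P)}+\lambda_2\sum_{k<j}|\Sigma_{kj}|+\lambda_{nl}\mathcal R(f),$$

$$\mathcal R(f)=\sum_{k,j}\|\partial_kf_j\|_{L^1(P)}\max\{0,m-\|\partial_k^2f_j\|_{L^1(P)}\}.$$

The term $\mathcal R$ is the non-linearity regularizer. We allow any $\lambda_1,\lambda_2,\lambda_{nl}\geq0$ and $m>0$. Note that $\Omega\ge0$, and that $\Omega$ stays bounded when $W(f)$ and $\Sigma$ do.

The constraint function is

$$H(f,\Sigma)=h(W(f))+b(W(f),\Sigma),\qquad b(W,\Sigma)=\sum_{k\ne j}T_{kj}\Sigma_{kj}^2.$$

Here $T=W^{\circ q}$ for bow-free graphs, and $T$ is the matrix exponential of $W^{\circ q}$ for ancestral graphs. Our theorems hold for both choices. The central path method minimizes

$$\Phi_\mu(f,\Sigma)=\mu F(f,\Sigma)+H(f,\Sigma)\tag{2}$$

for a decreasing sequence of values $\mu>0$. The estimated graph has an edge $k\to j$ if $W(f)_{kj}>\omega_1$ and an edge $k\leftrightarrow j$ if $|\Sigma_{kj}|>\omega_2$. We threshold absolute values because confounding may have either sign.

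**Definition 2.1.** *The distribution $P$ is regular if it has a positive $C^1$ density $p$ whose score $\psi=-\nabla\log p$ lies in $L^2(P)$. Its Fisher information is $\mathcal I=\mathbb E[\psi(\mathbf X)\psi(\mathbf X)^\top]$.*

An acyclic model $\mathbf X=f^*(\mathbf X)+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\sim\mathcal N(0,\Sigma^*)$ is regular if $f^*$ has bounded continuous derivatives, because its score is a bounded matrix times $\boldsymbol\varepsilon$.

## 3 WELL-POSEDNESS

The loss can be driven to $-\infty$ whenever the residual $\mathbf r$ lies in a hyperplane. The following example shows that the barrier does not prevent this.

**Example 3.1.** *Let $q=2$, $s=1$ and $f(x)=(x_3/2,\ x_1,\ x_1+x_2)$. Then $2r_1+r_2+r_3=0$ for all data, while $h(W(f))=\log2$.*

*More generally, take a directed acyclic graph with unit weights and $N\ge2$ paths from $1$ to $d$. Add the edge $d\to1$ with weight $1/N$. All cycles share this edge, so*

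$$\det(I-W)=1-N/N=0,\qquad h(W)=-\log(1-1/N).$$

*The complete acyclic graph has $N=2^{d-2}$, which gives $h(W)<10^{-8}$ for $d\geq29$. If we keep only the edges $k\to k+1$ and $k\to k+2$, then $N$ is the $d$-th Fibonacci number. Exponentially small values therefore already occur with in-degree two.*

Two lemmas reduce the nonparametric problem to a question about matrices. The first turns matrices such as those above into diverging parameter sequences.

**Lemma 3.1** (Collapse). *Let $W\in\mathcal W_d$ satisfy $\rho(W)=1$ and $h(W)<\tau<\infty$. Then $\inf\{F\mid H\le\tau\}=-\infty$ for every $P$. This remains true if $f$ is restricted to any one of the following classes:*

1. *linear maps;*
2. *networks with two hidden units per node and a linear output layer, whose activation $\phi\in C^2$ has bounded first and second derivatives and $\phi'(0)\ne0$;*
3. *maps with $\mathcal R(f)=0$, provided that $P$ has a density.*

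The second lemma shows that non-linear mechanisms create no further singularities. Its proof is the classical Cramér–Rao argument for a location family; compare Stam (1959).

**Lemma 3.2** (Information bound). *If $P$ is regular, then $\mathcal I$ is positive definite, and all $(f,\Sigma)$ satisfy*

$$\mathcal L(f,\Sigma)\ \ge\ d-\log\det\mathcal I-2g(W(f)).$$

Comparing $g$ with $h$ now gives our first result.

**Theorem 3.1** (Well-posedness of the central path). *Let $P$ be regular. Then $\Phi_\mu$ is bounded below if and only if*

$$a(d-1)<1,\qquad\text{or}\qquad a(d-1)=1\ \text{ and }\ \mu\le1/2.$$

*In all other cases, $\Phi_\mu$ is unbounded below for every $P$, regular or not. Moreover, if $P$ is regular and $a(d-1)\le1$, there is a constant $C$ such that, for all $\mu\le1/4$, every point with $\Phi_\mu\le\inf\Phi_\mu+\mu$ satisfies $H\le C\mu$.*

For $q=2$, the choice $s=1/(2d)$ thus makes every population subproblem bounded and forces near-minimizers towards feasibility. If self-loops are allowed, the same proof with $K=\mathbf 1\mathbf 1^\top$ gives the theorem with $d$ in place of $d-1$.

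Above the threshold, minimizing sequences need not carry any information about the data.

**Proposition 3.1.** *Suppose that $1/(d-1)\le\omega_1<a$ and $\omega_2>0$. For every $P$, every $\mu>0$ and every ADMG $G$ on $d$ nodes, there is a sequence of parameters along which $\Phi_\mu\to-\infty$ and the estimated graph equals $G$.*

Anonymous (2027) uses $s=1$ and $\omega_1=0.3$, so the proposition applies to these values for all $d\ge5$.

## 4 THE CRITICAL TOLERANCE

One could keep $s$ fixed and restrict the search to the set $\{H\le\tau\}$. We now determine how small $\tau$ must be.

### 4.1 A DETERMINANT INEQUALITY

For a nonnegative $n\times n$ matrix $W$, define the normalized violation

$$\xi(W):=\big(h(W)/\epsilon_n\big)^{1/q}=h(W)^{1/q}(1+a)^{n(1-1/q)}.$$

Example 3.1 makes $h$ small by spreading a total weight of one over many cycles. There is a limit to this if each set of nodes supports only one of the cycles.

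**Lemma 4.1.** *If the cycles in a family $\mathcal C$ have pairwise distinct node sets, then $\sum_{C\in\mathcal C}W(C)\le\xi(W)$.*

The difficulty is that a graph may have $(n-1)!$ cycles on a single node set. We show in two steps that the different orderings contribute almost nothing. First, two cycles that pass through three nodes in opposite cyclic orders can be reassembled into three closed walks. This exchange, in the spirit of the path switching of Karlin & McGregor (1959), gives a bound for very small violations.

**Lemma 4.2.** *Let $W$ be a nonnegative $n\times n$ matrix with $\xi(W)<1/(8n^4)$. Then*

$$Z(W):=\max_v\sum_{k\ge1}(W^k)_{vv}\le2\xi(W).$$

Second, we apply Lemma 4.2 to principal submatrices to show that most cycles have no heavy chord that skips many nodes. Cycles without such chords are determined by their node sets. This yields the following inequality.

**Theorem 4.1** (Determinant inequality). *There is $d_0=d_0(q,s)$ such that, for $d\ge d_0$, every nonnegative $d\times d$ matrix $W$ with $\rho(W)\le1$ satisfies*

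$$\det(I-W)\ \ge\ 1-\xi(W)-2/d.$$

For $q=2$, the right-hand side is $1-\sqrt{(1+s)^dh(W)}-2/d$. A family of circulant matrices shows that the inequality is asymptotically sharp over its whole range.

**Proposition 4.1.** *Let $\Pi$ be the $d\times d$ cyclic shift matrix. For fixed $x>0$, set*

$$W^{(x)}=a\sum_{k=1}^{d-1}\gamma^k\Pi^k\in\mathcal W_d,\qquad \gamma=\frac{x^{1/d}}{1+a}.$$

*Then $\xi(W^{(x)})\to x$ and $\det(I-W^{(x)})\to1-x$ as $d\to\infty$. If $x\le1$, then $\rho(W^{(x)})<1$.*

### 4.2 CONSEQUENCES FOR THE LIKELIHOOD

Define $\tau_d:=\inf\{h(W)\mid W\in\mathcal W_d,\ \rho(W)=1\}$. The results above combine into our main theorem.

**Theorem 4.2** (Critical tolerance). *If $\tau<\tau_d$, then $F$ is bounded below on $\{H\le\tau\}$ for every regular $P$. If $\tau>\tau_d$, then $F$ is unbounded below on $\{H\le\tau\}$ for every $P$. For fixed $q$ and $s$,*

$$\tau_d=(1+o(1))\,(1+a)^{-(q-1)d}\qquad\text{as }d\to\infty.$$

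*In particular, $\tau_d=(1+o(1))2^{-d}$ for $q=2$ and $s=1$.*

Below the critical tolerance, a cyclic fit may still have a smaller population loss than the true model. To measure this, let $\mathcal L_P^*(\tau)=\inf\{\mathcal L\mid H\le\tau\}$ and

$$\Gamma_d(\tau):=\sup_P\ \{\mathcal L^*_P(0)-\mathcal L^*_P(\tau)\},$$

where $P$ ranges over the nondegenerate centered Gaussian distributions. Each such $P$ is correctly specified, since it arises from a graph with only bidirected edges.

**Theorem 4.3** (Spurious likelihood gain). *For fixed $q$, $s$ and $x\in(0,1)$,*

$$\lim_{d\to\infty}\Gamma_d(x^q\epsilon_d)=-2\log(1-x).$$

*The limit is attained by linear fits with $\Sigma=I$, for distributions whose covariance has all eigenvalues at least $1/4$.*

Imposing $\Sigma\succeq I/4$ therefore makes the loss bounded but does not relax the tolerance needed for it to be accurate. The worst-case error vanishes only if $\tau=o(\epsilon_d)$.

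The restriction $q>1$ matters. For $q=1$ and $s=1$ we have $h=g$, and Lemma 3.2 bounds $\Phi_\mu$ below for regular $P$ and $\mu\le1/2$ in every dimension. This choice gives up differentiability at zero edge weights.

## 5 CONCLUSION

For the Jacobian-free Gaussian likelihood with squared edge weights, the log-determinant barrier must have $s\le1/(d-1)$ for any central path subproblem to be bounded below. For fixed $s$, boundedness of the population objective instead requires the constraint to hold to within $(1+o(1))(1+s)^{-d}$, and this accuracy suffices for regular distributions. These results concern global optimization. They do not contradict the experiments of Anonymous (2027), which run a local optimizer from a warm start. It remains open to determine when the regularizers keep such iterates away from the singularities, to obtain finite-sample guarantees for non-linear classes, and to extend Theorem 4.3 to non-Gaussian data.

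## A AN EXAMPLE OF DESCENT FROM THE TRUE PARAMETER

Without regularization, a singularity can be reached from the truth by continuous descent.

**Example A.1.** *Let $P=\mathcal N(0,I)$, $d\ge3$, $q=2$, $s=1$ and $\Omega=0$, and use the bow-free constraint. For $0\le t<1/(d-1)$, set $f_t(x)=tKx$ and $\Sigma_t=(I-tK)^2$. The value $t=0$ gives the true parameter, and*

$$\Phi_\mu(f_t,\Sigma_t)=\mu\{d-2g(tK)\}+g(t^2K)+d(d-1)t^4\{2-(d-2)t\}^2.$$

*The eigenvalues of $K$ give*

$$\frac{\mathrm d}{\mathrm dt}g(tK)=\frac{d(d-1)t}{\{1-(d-1)t\}(1+t)}.$$

*The derivatives of the three terms are therefore at most $d(d-1)t$ times $-2\mu$, $4t^2$ and $16t^2$, respectively. If $\mu\ge10/(d-1)^2$, the objective decreases strictly to $-\infty$ along this curve.*

## B PROOFS

### B.1 PROOFS FOR SECTION 3

*Proof of Lemma 3.1.* Let $f(x)=W^\top x$, so that $W(f)=W$. By the Perron–Frobenius theorem, there is a unit vector $c$ with $Wc=c$. Then $c^\top\mathbf r=0$. For $0<\delta\le\eta$, set

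$$\Sigma_\delta=\eta(I-cc^\top)+\delta cc^\top.$$

All entries of $\Sigma_\delta$ have absolute value at most $\eta$. We can therefore fix $\eta$ so small that $H(f,\Sigma_\delta)<\tau$ for all such $\delta$. As $\delta\to0$, the regularizer stays bounded, while

$$\mathcal L(f,\Sigma_\delta)=\eta^{-1}\mathbb E\|\mathbf r\|^2+(d-1)\log\eta+\log\delta\to-\infty.$$

This proves the claim for linear maps.

For the other two classes, it suffices to approximate $f$ and its first derivatives in $L^2(P)$. Indeed, for each fixed $\delta$, the values of $\mathcal L$ and $H$ then converge, and $\Omega$ is bounded independently of $\delta$. For networks, take

$$\frac{\phi(\zeta f_j(x))-\phi(0)}{\zeta\phi'(0)}\qquad\text{with }\zeta\to0,$$

and apply dominated convergence. For the third class, take

$$f_j(x)+4m\nu^{-2}\sum_{k\ne j}\sin(\nu x_k)\qquad\text{with }\nu\to\infty.$$

For $k\neq j$, the second derivative in $x_k$ has $L^1(P)$ norm at least $4m\,\mathbb E\sin^2(\nu X_k)$. This tends to $2m$ by the Riemann–Lebesgue lemma, so $\mathcal R=0$ for large $\nu$. □

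*Proof of Lemma 3.2.* Let $u\in C^1$ with $u,\partial_ku\in L^2(P)$. Both $up$ and $\partial_k(up)$ are Lebesgue integrable, so $\int\partial_k(up)=0$. Equivalently, $\mathbb E[\psi_ku]=\mathbb E[\partial_ku]$. In particular $\mathbb E[\psi\mathbf X^\top]=I$, which shows that $\mathcal I$ is nonsingular. Likewise,

$$\mathbb E[\psi\mathbf r^\top]=I-B,\qquad B_{kj}:=\mathbb E[\partial_kf_j(\mathbf X)].$$

Let $M=\mathbb E[\mathbf r\mathbf r^\top]$. The second moment matrix of $(\psi,\mathbf r)$ is positive semidefinite, and its Schur complement gives

$$M\succeq(I-B)^\top\mathcal I^{-1}(I-B).$$

We may assume that $g(W(f))<\infty$. Since $|B_{kj}|\le W(f)_{kj}$, we have $\rho(B)<1$ and

$$-\log\det(I-B)=\sum_{k\ge1}\operatorname{tr}(B^k)/k\le g(W(f)).$$

Hence $\log\det M\ge-\log\det\mathcal I-2g(W(f))$. Finally, $\mathcal L=\operatorname{tr}(\Sigma^{-1}M)+\log\det\Sigma\ge d+\log\det M$. □

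We will use the following observation twice. If $Q$ is a nonnegative $d\times d$ matrix with $g(Q)<\infty$, then $\rho(Q)$ is an eigenvalue, and every other eigenvalue $\lambda$ satisfies $|1-\lambda|\le2$. Therefore

$$1-\rho(Q)\ge2^{1-d}e^{-g(Q)}.\tag{3}$$

*Proof of Theorem 3.1.* Let $W\in\mathcal W_d$ with $h(W)<\infty$, and set $Q=W^{\circ q}/s$. For $r\in(0,1]$ and $r'=r^{1/(q-1)}$, we have

$$W_{kj}=(Q_{kj}/r)^{1/q}(r'aK_{kj})^{1-1/q}.$$

As in Kingman (1961), we apply Hölder's inequality to the sum over closed walks in (1). Whenever both factors on the right are finite, this gives

$$g(W)\le g(Q/r)^{1/q}\,g(r'aK)^{1-1/q}.\tag{4}$$

*Case $a(d-1)<1$.* Here $g(aK)<\infty$. Taking $r=1$ gives $g(W)\le C_1h(W)^{1/q}$ for a constant $C_1$. By Lemma 3.2,

$$\Phi_\mu\ge\mu(d-\log\det\mathcal I)-2\mu C_1h(W(f))^{1/q}+h(W(f)).$$

The right-hand side is bounded below because $q>1$.

*Case $a(d-1)=1$.* Take $r=(1+\rho(Q))/2$. Every eigenvalue $\lambda$ of $Q$ satisfies $1-r\le|1-\lambda|/2$, and so

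$$|1-\lambda/r|\ge|r-\lambda|\ge|1-\lambda|/2.$$

Thus $g(Q/r)\le h(W)+d\log2$. Next, $1-r'\ge(1-r)/q$, so the eigenvalues of $K$ and (3) give

$$g(r'aK)\le-\log(1-r')\le h(W)+d\log2+\log q.$$

By (4), there is a constant $C_2$ with

$$g(W)\le h(W)+C_2.\tag{5}$$

Lemma 3.2 now shows that, wherever $H$ is finite,

$$\Phi_\mu\ge\mu(d-\log\det\mathcal I-2C_2)+(1-2\mu)H.\tag{6}$$

This is bounded below for $\mu\le1/2$.

For $\mu>1/2$, let $c=\mathbf 1/\sqrt d$, $f(x)=zaKx$ and $\Sigma=I-cc^\top+(1-z)^2cc^\top$, with $z\uparrow1$. Since $c^\top\mathbf r=(1-z)c^\top\mathbf X$, we have $F=2\log(1-z)+O(1)$. Also $H=g(z^qaK)+O(1)=-\log(1-z)+O(1)$. Hence $\Phi_\mu\to-\infty$ for every $P$.

*Case $a(d-1)>1$.* The matrix $W=K/(d-1)$ has $\rho(W)=1$ and $\rho(Q)=\{a(d-1)\}^{1-q}<1$. Lemma 3.1 shows that $\Phi_\mu$ is unbounded below for every $P$.

For the last claim, note that (5), and hence (6), holds with a suitable constant in both of the first two cases. Combine (6) with $\inf\Phi_\mu\le\Phi_\mu(0,I)=\mu\,\mathbb E\|\mathbf X\|^2$ and $1-2\mu\geq1/2$. □

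*Proof of Proposition 3.1.* Let $A$ be the directed adjacency matrix of $G$. Choose $w\in(\omega_1,a)$ and set $W_t=wA+t(K-A)$. Then $\rho(W_0)=0$, and $\rho(W_t)\ge1$ at $t=1/(d-1)$. Fix $t\in(0,1/(d-1)]$ such that $W=W_t$ has spectral radius one. The entries of $W$ that exceed $\omega_1$ are exactly the directed edges of $G$. Moreover, $W^{\circ q}/s\le(w/a)^{q-1}W$ entrywise, so $h(W)<\infty$.

Since $W$ is irreducible, it has a positive unit eigenvector $c$ with $Wc=c$. Let $\beta_{kj}=2\omega_2$ if $k\leftrightarrow j$ is in $G$, and $\beta_{kj}=\omega_2/2$ otherwise. With $e_k$ the standard basis vectors, set

$$\Sigma_0=\sum_{k<j}\beta_{kj}c_kc_j\Big(\frac{e_k}{c_k}-\frac{e_j}{c_j}\Big)\Big(\frac{e_k}{c_k}-\frac{e_j}{c_j}\Big)^\top.$$

This matrix is positive semidefinite, its kernel is spanned by $c$, and its off-diagonal entries are $-\beta_{kj}$. Take $f(x)=W^\top x$ and $\Sigma=\Sigma_0+\delta cc^\top$. For small $\delta>0$, the estimated graph is $G$. Since $c^\top\mathbf r=0$, we have $\Phi_\mu=\mu\log\delta+O(1)$ as $\delta\to0$. □

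### B.2 PROOFS FOR SECTION 4

*Proof of Lemma 4.1.* By (1), $h(W)\ge\sum_CW(C)^qa^{-(q-1)|C|}$. Hölder's inequality gives

$$\sum_{C\in\mathcal C}W(C)\le h(W)^{1/q}\Big(\sum_{C\in\mathcal C}a^{|C|}\Big)^{1-1/q}.$$

The node sets are distinct, so the last sum is at most $\sum_{S\subseteq[n]}a^{|S|}=(1+a)^n$. □

*Proof of Lemma 4.2.* We first show that, for every nonnegative $n\times n$ matrix,

$$Z(W)\le1/(4n^4)\quad\Longrightarrow\quad Z(W)\le2\xi(W).\tag{7}$$

Write $Z=Z(W)$ and let $o$ attain the maximum. The closed walks from $o$ then have total weight $Z$. We divide them into three groups.

The first group consists of the walks $(v_0,\dots,v_k)$ in which some node $v$ occurs twice among $v_0,\dots,v_{k-1}$. Cutting out the segment between the first two visits to $v$ gives a closed walk from $v$ and a closed walk from $o$. For fixed $v$, this map is injective, because the segment must be reinserted at the first visit to $v$. The group thus has weight at most $nZ^2$.

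All other walks are cycles through $o$, read starting from $o$. For $u\ne v$, let $R_{uv}$ be the total weight of the paths from $u$ to $v$. A path from $u$ to $v$ followed by a path from $v$ to $u$ is a closed walk that visits $v$ exactly once. The walk determines both paths, so

$$R_{uv}R_{vu}\le Z.$$

For distinct $u,v\ne o$, the cycles that visit $u$ and later $v$ have total weight at most $N_{uv}:=R_{ou}R_{uv}R_{vo}$. Regrouping the six factors yields

$$N_{uv}N_{vu}=(R_{ou}R_{uo})(R_{ov}R_{vo})(R_{uv}R_{vu})\le Z^3.$$

For each pair $\{u,v\}$, we can therefore mark one of its two orders such that the cycles using this order have weight at most $Z^{3/2}$. The second group consists of the cycles that use a marked order. Its weight is at most $\binom n2Z^{3/2}$.

The remaining cycles agree on the order of every pair of nodes, so they have distinct node sets. By Lemma 4.1, their weight is at most $\xi(W)$. Altogether,

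$$Z\le nZ^2+\tbinom n2Z^{3/2}+\xi(W)\le Z/4+Z/4+\xi(W),$$

which proves (7).

Now let $\xi(W)<1/(8n^4)$, and suppose that $Z(W)>1/(4n^4)$, where $Z(W)=\infty$ is allowed. The function $z\mapsto Z(zW)$ vanishes at zero and is continuous on $[0,1/\rho(W))$. It diverges at the right endpoint, since $nZ(zW)\ge g(zW)$. Hence $Z(zW)=1/(4n^4)$ for some $z<1$. By (7), $1/(4n^4)\le2\xi(zW)\le2\xi(W)$, a contradiction. Thus (7) applies to $W$. □

*Proof of Theorem 4.1.* Since $\det(I-W)\ge0$, we may assume that $\xi(W)\le1$, that is, $h(W)\le\epsilon_d$. By considering $zW$ with $z\uparrow1$, we may also assume that $\rho(W)<1$. The vector $y=(I-W)^{-1}\mathbf 1$ is then positive. Replacing $W_{uv}$ by $W_{uv}y_v/y_u$ preserves the weight of every closed walk, and hence preserves $h(W)$ and $\det(I-W)$. After this replacement, all row sums are less than one.

Let each node $u$ independently select at most one outgoing edge, choosing $u\to v$ with probability $W_{uv}$. Distinct cycles can be selected together only if they are node-disjoint. Inclusion–exclusion and the cycle expansion of the determinant give a form of the matrix tree theorem (see Chaiken, 1982):

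$$\Pr(\text{no cycle is selected})=\sum_{\{C_1,\dots,C_k\}\text{ disjoint}}(-1)^k\prod_{i=1}^kW(C_i)=\det(I-W).$$

Call an edge *heavy* if its weight is at least $d^{-3}$, and call a cycle heavy if all its edges are heavy. The probability that some selected edge is not heavy is at most $1/d$. Therefore

$$1-\det(I-W)\le\frac1d+\sum_{C\text{ heavy}}W(C).\tag{8}$$

Set $\ell=\lceil d^{1/4}\rceil$ and $\eta=(1+a)^{-\ell(1-1/q)}$. We bound the sum in three steps.

*Step 1: For large $d$, every heavy cycle has more than $\ell^2$ nodes.* A heavy cycle with at most $\ell^2$ nodes would give

$$h(W)\ge(d^{-3q}/s)^{\ell^2}=\exp\{-O(\sqrt d\log d)\}.$$

This contradicts $h(W)\le\epsilon_d$.

*Step 2: Cycles with a shortcut have small total weight.* A *shortcut* of a cycle $C$ is a heavy edge $u\to v$ between distinct nodes of $C$ such that the arc of $C$ from $u$ to $v$ has more than $\ell$ edges. Fix $u$, $v$ and this arc. Let $W'$ be the principal submatrix obtained by deleting the interior nodes of the arc. At least $\ell$ nodes are deleted and $h(W')\le h(W)$, so

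$$\xi(W')\le\eta\,\xi(W)\le\eta.$$

For large $d$ we have $\eta<1/(8d^4)$, and Lemma 4.2 gives $Z(W')\le2\eta$.

The other arc of $C$, followed by the edge $u\to v$, is a closed walk from $v$ in $W'$. All possible choices of that arc thus have total weight at most $2\eta/W_{uv}\le2\eta d^3$. The choices of the first arc have total weight at most one, because selecting two different paths from $u$ to $v$ is impossible. Summing over $u$ and $v$, the cycles with a shortcut have total weight at most $2\eta d^5$. This is at most $1/d$ for large $d$.

*Step 3: Heavy cycles without shortcuts have distinct node sets.* Let $C$ and $C'$ be two such cycles on the same $L$ nodes, and let $u\to v$ be an edge of $C$. This edge is not a shortcut of $C'$, so $C'$ leads from $u$ to $v$ in $k\le\ell$ edges. None of these $k$ edges is a shortcut of $C$, so each advances between $1$ and $\ell$ positions along $C$. The total advance lies between $k$ and $\ell^2$, and it is congruent to $1$ modulo $L$. Since $L>\ell^2$ by Step 1, it equals $1$. Hence $k=1$, and $u\to v$ is an edge of $C'$. This holds for every edge of $C$, so $C=C'$.

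By Step 2, Step 3 and Lemma 4.1, the sum in (8) is at most $1/d+\xi(W)$. All conditions on the size of $d$ depend only on $q$ and $s$. □

*Proof of Proposition 4.1.* For $0<t<1$, let $A_t=a\sum_{k=1}^{d-1}t^k\Pi^k$. Its row sums are less than $at/(1-t)$, so $\rho(A_t)<1$ whenever $t\le1/(1+a)$. This proves the last claim. Since $\Pi^d=I$,

$$(I-t\Pi)(I-A_t)=(1+at^d)I-(1+a)t\Pi.$$

Using $\det(\alpha I-\beta\Pi)=\alpha^d-\beta^d$, we obtain

$$\det(I-A_t)=\frac{(1+at^d)^d-(1+a)^dt^d}{1-t^d}.$$

If $t$ stays bounded away from $1$, then $(1+at^d)^d=1+O(dt^d)$, and so

$$1-\det(I-A_t)=(1+o(1))(1+a)^dt^d.\tag{9}$$

We have $W^{(x)}=A_\gamma$, and (9) gives $\det(I-W^{(x)})\to1-x$. Since $s=a^{q-1}$, we also have $(W^{(x)})^{\circ q}/s=A_{\gamma^q}$. For large $d$, $\gamma^q<1/(1+a)$, so this matrix has spectral radius less than one. Applying (9) with $t=\gamma^q$ gives $h(W^{(x)})=(1+o(1))x^q\epsilon_d$. □

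*Proof of Theorem 4.2.* Unboundedness for $\tau>\tau_d$ follows from Lemma 3.1.

Let $\tau<\tau_d$. Every $W\in\mathcal W_d$ with $h(W)\le\tau$ has $\rho(W)<1$, since otherwise $W/\rho(W)$ would contradict the definition of $\tau_d$. We claim that these spectral radii are bounded away from one. Suppose instead that $h(W_k)\le\tau$ and $r_k:=\rho(W_k)\to1$. By (3), the eigenvalues of $Q_k=W_k^{\circ q}/s$ lie in a fixed disc of radius less than one. The function $\lambda\mapsto\log|1-\lambda|$ is uniformly continuous on a slightly larger disc, so

$$\tau_d\le h(W_k/r_k)=g(Q_k/r_k^q)=g(Q_k)+o(1)\le\tau+o(1).$$

This contradiction proves the claim. Consequently, $g(W)\le-d\log(1-\rho(W))$ is bounded on $\{h\le\tau\}$, and Lemma 3.2 bounds $F$ below.

It remains to compute $\tau_d$. If $\rho(W)=1$, then $\det(I-W)=0$. Theorem 4.1 therefore gives $\tau_d\ge(1-2/d)^q\epsilon_d$ for $d\ge d_0$. Conversely, fix $x>1$. By Proposition 4.1, $\det(I-W^{(x)})<0$ for large $d$, so $\rho(W^{(x)})>1$. Dividing by the spectral radius shows that

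$$\tau_d\le h(W^{(x)})=(1+o(1))x^q\epsilon_d.$$

Letting $x\downarrow1$ completes the proof. □

*Proof of Theorem 4.3.* Let $P=\mathcal N(0,S)$, so that $\mathcal I=S^{-1}$. Lemma 3.2 reads

$$\mathcal L(f,\Sigma)\ge d+\log\det S-2g(W(f)).\tag{10}$$

If $H=0$, then $g(W(f))=0$. The point $(0,S)$ has $H=0$ and attains equality in (10). Thus $\mathcal L_P^*(0)=d+\log\det S$.

For large $d$, we have $x^q\epsilon_d<\tau_d$. The condition $H\le x^q\epsilon_d$ then implies $\rho(W(f))<1$ and $\xi(W(f))\le x$. By (10) and Theorem 4.1,

$$\Gamma_d(x^q\epsilon_d)\le-2\log(1-x-2/d).$$

For the reverse inequality, fix $x'\in(0,x)$ and set

$$W=W^{(x')},\qquad S=\{(I-W)(I-W)^\top\}^{-1},\qquad f(z)=W^\top z.$$

By Proposition 4.1, $H(f,I)=h(W)\le x^q\epsilon_d$ for large $d$. The residual $(I-W)^\top\mathbf X$ has covariance $I$, so $\mathcal L(f,I)=d$. Hence

$$\Gamma_d(x^q\epsilon_d)\ge\log\det S=-2\log\det(I-W)\to-2\log(1-x').$$

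Letting $x'\uparrow x$ gives the limit. Finally, all row and column sums of $W$ are less than one. The operator norm of $I-W$ is therefore at most two, and $S\succeq I/4$. □
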